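\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Feasible sets on which a second-order sufficient condition\\ yields perturbed solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the closed convex sets in a Hilbert space on which the standard second-order sufficient condition guarantees that perturbed problems have solutions: their sections parallel to subspaces at a positive angle to the tangent cone must be compact. On every other set, some smooth objective satisfies the condition, while arbitrarily small linear perturbations leave it without any stationary point. Pointwise bounds always pass this test in $H^s(\Omega)$, $0<s\le1$, in every space dimension. In $L^2(\Omega)$, they fail it as soon as exactly one bound is active on a set of positive measure.
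\end{abstract}

\noindent\textbf{MSC:} 49K40, 49K27, 90C48

\section{Introduction}

A minimizer of a finite-dimensional nonlinear program survives small perturbations if its multiplier is unique and the second-order sufficient condition (SSC) holds. The local theory of SQP methods rests on this fact \cite{Bonnans,Robinson}. Wachsmuth \cite{Wachsmuth} showed that it does not extend to infinite dimensions. On the cone
\begin{equation}\label{eq:cone}
\{(t,u)\in\R\times L^2(0,1) : \abs u\le t\text{ a.e.}\},
\end{equation}
he found a quadratic function which satisfies the SSC at the origin and has arbitrarily small linear perturbations without local minimizers.

The positive results known to us mostly ask for more from the objective. They assume a strong SSC \cite{Alt,Malanowski}, a Hessian which is a Legendre form \cite{BonnansShapiro,Hestenes}, or a Hessian of this kind together with strict complementarity \cite{CasasMateos}. On the side of the feasible set, local compactness is enough; see \cite{Gowda} for the related complementarity problems.

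In this note, we ask which feature of the set \eqref{eq:cone} makes the counterexample possible, and on which sets the SSC alone is enough. Theorem~\ref{thm:main} answers this in Hilbert spaces by a geometric condition which is necessary and sufficient. The condition holds far beyond locally compact sets. In particular, we verify it for unilateral and bilateral obstacles in $H^1_0(\Omega)$, with no assumption on the dimension or on the regularity of the obstacles. For these constraints, perturbed solutions exist and the SQP method converges under the SSC alone, although the Hessian need not be a Legendre form.

\section{Second-order sufficient conditions and compact sections}

Throughout, $X$ is a real Hilbert space, $C\subset X$ is closed and convex, and $\bar x\in C$. The tangent cone $T$ of $C$ at $\bar x$ is the closure of $[0,\infty)(C-\bar x)$, and $B_r(\bar x)$ denotes a closed ball. Quadratic forms are assumed to be continuous. For $f\in C^2(X)$, we study
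\[
\text{Minimize}\quad f(x)\quad\text{s.t. } x\in C.
\]
A point $z\in C$ is \emph{stationary} if $f'(z)(y-z)\ge0$ for all $y\in C$. As in \cite{Wachsmuth} and \cite[Theorem~3.63]{BonnansShapiro}, we say that $f$ \emph{satisfies the SSC} if $\bar x$ is stationary and there are $\beta,\eta>0$ with
\begin{equation}\label{eq:SSC}
f''(\bar x)h^2\ge\beta\norm h^2\qquad\forall h\in T \text{ with } f'(\bar x)h\le\eta\norm h .
\end{equation}

\begin{definition}
A closed subspace $E\subset X$ is \emph{separated} from $T$ if there is $\alpha>0$ with
\begin{equation}\label{eq:angle}
\norm{h-e}\ge\alpha\max\{\norm h,\norm e\}\qquad\forall h\in T,\ e\in E.
\end{equation}
The set $C$ has \emph{compact sections at $\bar x$} if $C\cap(x+E)$ is norm compact for every $x\in C$ and every such $E$.
\end{definition}

By the triangle inequality, it is enough to check \eqref{eq:angle} with just one of $\norm h$, $\norm e$ on the right-hand side, at the cost of a smaller $\alpha$. Our main result reads as follows.

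\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(i)] $C$ has compact sections at $\bar x$.
\item[(ii)] For every $f\in C^2(X)$ satisfying the SSC and all sufficiently small $x^*\in X^*$, the function $f+x^*$ has a local minimizer $z$ on $C$ with $\norm{z-\bar x}\le2\beta^{-1}\norm{x^*}$.
\item[(iii)] For every $f\in C^\infty(X)$ satisfying the SSC and every $x^*\in X^*$, there is some $t\in(0,1)$ such that $f+tx^*$ has a stationary point in $C$.
\end{enumerate}
\end{theorem}

Clearly, (ii) implies (iii). We prove that (i) implies (ii) in this section, and that (iii) implies (i) in Section~\ref{sec:counter}.

If $E$ is separated from $T$ and $y\in C\cap(x+E)$, then \eqref{eq:angle} with $h=y-\bar x$ and $e=y-x$ gives $\alpha\norm{y-\bar x}\le\norm{x-\bar x}$. Hence, these sections are always weakly compact. Consequently, (i) fails if and only if there are a subspace $E$ separated from $T$, a point $x$ and a sequence $(e_n)$ with
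\begin{equation}\label{eq:fail}
x\in C,\qquad e_n\in E,\qquad x+e_n\in C,\qquad e_n\weakly0,\qquad \inf_n\norm{e_n}>0.
\end{equation}

We use a standard selection argument.

\begin{lemma}\label{lem:select}
Let $A$ be bounded and self-adjoint on $X$, let $e_n\weakly0$ and let $(Ae_n,e_n)\ge2c>0$ for all $n$. After passing to a subsequence, there is $c'>0$ such that all finite sums $e=\sum a_ne_n$ satisfy
\[
c\sum a_n^2\le(Ae,e)\le c'\sum a_n^2 .
\]
\end{lemma}

\begin{proof}
Choose the subsequence inductively with $\abs{(Ae_i,e_j)}\le c\,2^{-i-j}$ for $i\ne j$, $i,j\ge1$. The off-diagonal terms then contribute at most $c\sum a_n^2$ in absolute value.
\end{proof}

Under (i), nonnegativity of a quadratic form on $T$ forces its weak sequential lower semicontinuity on $C$.

\begin{lemma}\label{lem:lsc}
Let $C$ have compact sections at $\bar x$, and let $Q$ be a quadratic form with $Q\ge0$ on $T$. If $x_n\in C$ and $x_n\weakly x$, then $\liminf Q(x_n-x)\ge0$, and hence $\liminf Q(x_n)\ge Q(x)$.
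\end{lemma}

\begin{proof}
Write $Q(h)=(Ah,h)$ with $A$ self-adjoint, and put $e_n=x_n-x$. Suppose that $\sup_nQ(e_n)<0$ along a subsequence. Then $\inf_n\norm{e_n}>0$. We apply Lemma~\ref{lem:select} to $-A$ and to the identity. This gives a further subsequence whose closed span $E$ satisfies $Q(e)\le-c\norm e^2$ for all $e\in E$, with some $c>0$. For $e\in E$ and $h\in T$ with $\norm e=1$ and $\norm{h-e}\le1$, we get
\[
c\le Q(h)-Q(e)=(A(h-e),h+e)\le3\norm A\,\norm{h-e}.
\]
Since $T$ is a cone, $E$ is separated from $T$. Thus \eqref{eq:fail} holds, a contradiction. The last claim follows from $Q(x_n)=Q(x)+2(Ax,e_n)+Q(e_n)$.
\end{proof}

This allows us to treat nonlinear perturbations as well.

\begin{proposition}\label{prop:exist}
Let $C$ have compact sections at $\bar x$, and let $f\in C^2(X)$ satisfy the SSC. For every sufficiently small $r>0$, the following holds. If $g\in C^2(X)$ satisfies
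\[
\sup_{y\in B_r(\bar x)}\norm{g''(y)-f''(\bar x)}\le\frac\beta2,
\qquad
\theta:=\norm{g'(\bar x)-f'(\bar x)}<\frac{\beta r}2,
\]
then $g$ attains its minimum over $C\cap B_r(\bar x)$. Every minimizer $z$ satisfies $\norm{z-\bar x}\le2\theta/\beta$ and is a local minimizer of $g$ on $C$. The same estimate holds for all stationary points of $g$ in $B_r(\bar x)$.
\end{proposition}

\begin{proof}
We may assume $\bar x=0$. Put $M=(\norm{f''(0)}+\beta)/\eta^2$ and
\[
Q(h):=f''(0)h^2+M\,(f'(0)h)^2-\beta\norm h^2 .
\]
Then $Q(h)\ge0$ for $h\in T$. This follows from \eqref{eq:SSC} if $f'(0)h\le\eta\norm h$, and from the choice of $M$ otherwise. Let $M\norm{f'(0)}r\le1$. For $z\in C\cap B_r(0)$, we have $0\le Mf'(0)z\le1$, and therefore
\begin{equation}\label{eq:growth}
f'(0)z+f''(0)z^2\ge\beta\norm z^2 .
\end{equation}

The function $g$ is bounded on $B_r(0)$. Take a minimizing sequence in $C\cap B_r(0)$ with $x_n\weakly z$, and put $e_n=x_n-z$. Taylor's formula gives
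\begin{align*}
g(x_n)&\ge g(z)+g'(z)e_n+\tfrac12f''(0)e_n^2-\tfrac\beta4\norm{e_n}^2\\
&=g(z)+\tfrac12Q(e_n)+\tfrac\beta4\norm{e_n}^2+o(1).
\end{align*}
By Lemma~\ref{lem:lsc}, $z$ is a minimizer.

Now let $z$ be any minimizer over $C\cap B_r(0)$, or any stationary point in $B_r(0)$. Then $g'(z)z\le0$, and \eqref{eq:growth} yields
\[
0\ge g'(z)z\ge f'(0)z-\theta\norm z+f''(0)z^2-\tfrac\beta2\norm z^2\ge\tfrac\beta2\norm z^2-\theta\norm z .
\]
Hence $\norm z\le2\theta/\beta<r$. In particular, the minimizers are local minimizers on $C$.
\end{proof}

We fix such an $r$ which also satisfies $\norm{f''(y)-f''(\bar x)}\le\beta/2$ on $B_r(\bar x)$. The choice $g=f+x^*$ then proves that (i) implies (ii). We also obtain a counterpart of the finite-dimensional convergence theorem of Bonnans \cite{Bonnans}.

\begin{corollary}\label{cor:sqp}
Let $C$ have compact sections at $\bar x$, let $f\in C^2(X)$ satisfy the SSC, and let $x_0$ be sufficiently close to $\bar x$. Then the SQP subproblems
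\[
\text{Minimize}\quad f'(x_k)(x-x_k)+\tfrac12f''(x_k)(x-x_k)^2\quad\text{s.t. }x\in C
\]
have local solutions $x_{k+1}\in B_r(\bar x)$ for all $k\ge0$. For every choice of these solutions, $x_k\to\bar x$ superlinearly. The rate is quadratic if $f''$ is Lipschitz near $\bar x$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:exist} inductively to the objective of the subproblem. The quantity $\theta=\norm{f'(x_k)+f''(x_k)(\bar x-x_k)-f'(\bar x)}$ is $o(\norm{x_k-\bar x})$ in general and $O(\norm{x_k-\bar x}^2)$ in the Lipschitz case.
\end{proof}

\section{Counterexamples}\label{sec:counter}

We now build a counterexample on an arbitrary set without compact sections. The subspace $\{0\}\times L^2(0,1)$ is separated from the cone \eqref{eq:cone}, and the sections $\{t=\text{const}>0\}$ are not compact. The example in \cite{Wachsmuth} uses the perturbation to push the solution into these sections, where the objective has no local minimizer. We keep this mechanism. However, we need a function which has no stationary point on a section of unknown shape.

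As in the fixed-point-free maps of Klee \cite{Klee} and of Lin and Sternfeld \cite{LinSternfeld}, we use a bounded curve which leaves every compact set. Smooth functions without critical points on Hilbert spaces are well known, see \cite{AzagraCepedello}. Here we need, in addition, bounds on all derivatives and descent directions which point into a prescribed set.

Let $Y=\R^3\times\ell^2(\Z)$, let $(b_j)_{j\ge1}$ enumerate its canonical orthonormal basis, and put
\[
\Delta:=\conv\{\pm5b_j: j\ge1\}.
\]

\begin{lemma}\label{lem:G}
There is $G\in C^\infty(Y)$, $G\ge0$, such that $G-\frac12\norm\cdot^2$ and each of its derivatives are bounded, and such that for every $y\in Y$ there is $v\in\Delta$ with
\begin{equation}\label{eq:descent}
G'(y)(v-y)<0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a curve.}
Choose $\kappa\in C^\infty(\R)$ which vanishes outside $(-1,1)$ and satisfies $\sum_{n\in\Z}\kappa(s-n)^2=1$ for all $s$. For $s\in\R$, set
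\[
\zeta(s):=\bigl(\cos s,\ \sin s,\ (\kappa(s-n))_{n\in\Z}\bigr),
\qquad
\gamma(s):=\bigl(\tanh s,\ \tanh^2(s)\,\zeta(s)\bigr)\in Y .
\]
The curve $\gamma$ and each of its derivatives are bounded. Each $\gamma(s)$ has at most five nonzero coordinates, all in $[-1,1]$, so $\gamma(s)\in\Delta$. Since $\norm{\gamma(s)}^2=\tanh^2s+2\tanh^4s$, we have
\begin{equation}\label{eq:radial}
\gamma(0)=0,\qquad(\gamma(s),\gamma'(s))\ne0\quad\forall s\ne0 .
\end{equation}
Moreover, there is $c>0$ with
\begin{equation}\label{eq:embed}
\norm{\gamma(s)-\gamma(s')}\ge c\min\{1,\abs{s-s'}\}\qquad\forall s,s'\in\R .
\end{equation}
If $\min\{\abs s,\abs{s'}\}\le1$, this follows from the first coordinate. Otherwise, we use that $\norm\zeta$ is constant, which gives
\[
\norm{\gamma(s)-\gamma(s')}\ge\tanh^2(1)\,\norm{\zeta(s)-\zeta(s')}.
\]
For $\abs{s-s'}\le2$, the trigonometric coordinates bound the last norm from below by $\frac2\pi\abs{s-s'}$. For $\abs{s-s'}\ge2$, the $\ell^2$ components are orthogonal unit vectors. This proves \eqref{eq:embed}. In particular, $\norm{\gamma'}\ge c$.

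\emph{Step 2: a tube around the curve.}
Let $K$ bound $\norm{\gamma'}$ and $\norm{\gamma''}$. Choose $\rho\in(0,c/2)$ with $K\rho(1+2K/c)\le c^2/2$, and consider the bounded open set
\[
U:=\{y\in Y:\dist(y,\gamma(\R))<\rho\}.
\]
For $y\in U$, the set $J=\{s:\norm{y-\gamma(s)}<\rho\}$ has diameter at most $2\rho/c$ by \eqref{eq:embed}. On $\conv J$, we thus have $\norm{y-\gamma}\le\rho(1+2K/c)$, and $\varphi(s)=\frac12\norm{y-\gamma(s)}^2$ satisfies
\[
\varphi''=\norm{\gamma'}^2-(y-\gamma,\gamma'')\ge c^2/2 .
\]
Hence $\varphi$ has a unique minimizer $\sigma(y)$ on $\R$, and this is the only zero of $\varphi'$ in $J$. The vector $n(y):=y-\gamma(\sigma(y))$ is orthogonal to $\gamma'(\sigma(y))$. By the implicit function theorem, $\sigma\in C^\infty(U)$ and
\[
\nabla\sigma=\frac{\gamma'(\sigma)}{\norm{\gamma'(\sigma)}^2-(n,\gamma''(\sigma))}.
\]
The denominator is at least $c^2/2$. By induction, each derivative of $\sigma$ of positive order is bounded on $U$. The same is then true for $\delta:=\norm n^2/\rho^2\in[0,1)$, and $\nabla\delta=2n/\rho^2$.

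\emph{Step 3: the function.}
Choose smooth nondecreasing functions $\chi_1,\chi_2,\chi_3$ on $\R$, all constant on $[\frac23,\infty)$, with
\begin{align*}
&\chi_1\ge2, &&\chi_1'>0\text{ on }[0,\tfrac13],\\
&\chi_2(0)=-1, &&\chi_2=0\text{ on }[\tfrac13,\infty),\\
&\chi_3(1)=1, &&\chi_3=0\text{ on }(-\infty,\tfrac13],\qquad \chi_3>0\text{ on }(\tfrac13,\infty).
\end{align*}
On $U$, define
\[
G(y):=\chi_1(\delta)+\chi_2(\delta)(1+\tanh\sigma)+\tfrac12\chi_3(\delta)\norm y^2 .
\]
Outside $U$, put $G(y):=\chi_1(1)+\frac12\norm y^2$. The two formulas agree where $\delta\ge\frac23$. Thus $G$ is smooth and nonnegative, and it satisfies the asserted bounds. On $U$, we have
\[
\nabla G(y)=\lambda n-\mu\gamma'(\sigma)+\chi_3(\delta)y
\]
with scalars $\lambda,\mu\ge0$ depending on $y$. Here $\lambda>0$ if $\delta\le\frac13$, $\mu>0$ if $\delta=0$, and $\mu=0$ if $\delta\ge\frac13$.

\emph{Step 4: descent directions.}
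If $y\notin U$, then $\nabla G(y)=y\ne0$, and $v=0$ satisfies \eqref{eq:descent}.

If $\delta=0$, then $y=\gamma(\sigma)$ and $\nabla G(y)=-\mu\gamma'(\sigma)$. We take $v=\gamma(\sigma+\varepsilon)$ with small $\varepsilon>0$.

If $0<\delta\le\frac13$, then $v=\gamma(\sigma)$ gives $G'(y)(v-y)=-\lambda\norm n^2<0$.

Finally, let $\delta>\frac13$. Then $\chi:=\chi_3(\delta)>0$ and
\[
\nabla G(y)=\lambda n+\chi y=(\lambda+\chi)(y-v),
\qquad
v:=\frac{\lambda}{\lambda+\chi}\,\gamma(\sigma)\in\Delta .
\]
It remains to exclude $\nabla G(y)=0$. In that case, the inner product with $\gamma'(\sigma)$ gives $(\gamma(\sigma),\gamma'(\sigma))=0$. By \eqref{eq:radial}, we get $\sigma=0$ and $y=v=0=\gamma(0)$. This contradicts $\delta>0$.
\end{proof}

The next result completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:counter}
Suppose that $C$ does not have compact sections at $\bar x$. Then there are $f\in C^\infty(X)$ and $p\in X$ such that $f$ satisfies the SSC and has $\bar x$ as its unique global minimizer on $C$, while
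\[
f_t:=f-t\,(p,\cdot)
\]
has no stationary point in $C$ for any $t\in(0,1)$.
\end{theorem}

\begin{proof}
We may assume $\bar x=0$. Take $E$, $x$, $(e_n)$ as in \eqref{eq:fail}, and pass to the subsequence from Lemma~\ref{lem:select} for the identity. Let $P$ be the orthogonal projection onto $E^\perp$. By \eqref{eq:angle},
\begin{equation}\label{eq:P}
\norm{Ph}\ge\alpha\norm h\qquad\forall h\in T.
\end{equation}
Put $p:=Px$. If $p=0$, then \eqref{eq:P} gives $x=0$ and $x+e_n=0$, which is impossible. Thus we can define $\tau(h):=(p,h)/\norm p^2$. It satisfies $\tau\circ P=\tau$ and $\tau(x)=\tau(p)=1$.

By Lemma~\ref{lem:select}, there is a bounded linear operator $L_0\colon X\to Y$ with $L_0e_{2j-1}=5b_j$ and $L_0e_{2j}=-5b_j$. Put $Lh:=L_0(h-\tau(h)x)$. Then $Lx=0$ and $Le_n=L_0e_n$. Hence the set
\[
D:=x+\conv\{e_n:n\ge1\}\subset C\cap(x+E)
\]
satisfies $L(D)=\Delta$.

Let $\omega\in C^\infty(\R)$ be positive on $(0,1)$ and zero elsewhere. With $G$ from Lemma~\ref{lem:G}, we define
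\[
f(h):=\frac12\norm{Ph}^2+\Phi(\tau(h),Lh),
\qquad
\Phi(s,y):=\begin{cases}\omega(s)\,G(y/s)&\text{if }s>0,\\0&\text{if }s\le0.\end{cases}
\]
The derivatives of $G$ grow at most polynomially, and $\omega$ vanishes to infinite order at $0$. Therefore, every derivative of $\Phi$ is $O(s^N)$ as $s\searrow0$, for every $N$ and uniformly for bounded $y$. So $\Phi$ is smooth, and all its derivatives vanish at points with $s\notin(0,1)$.

We first check the unperturbed problem. We have $f(0)=0$, $f'(0)=0$ and $f''(0)h^2=\norm{Ph}^2$. By \eqref{eq:P}, the SSC holds with $\beta=\alpha^2$. Since $\Phi\ge0$, we also have $f(h)\ge\frac12\alpha^2\norm h^2$ on all of $C$.

Now let $t\in(0,1)$ and $z\in C$, and put $s:=\tau(z)$. We exhibit a feasible descent direction of $f_t$ at $z$.

If $s\notin(0,1)$, then $Pz\ne tp$, because $\tau(Pz)=s\ne t$. The point $tx$ lies in $C$, and
\[
f_t'(z)(tx-z)=(Pz-tp,tx-z)=-\norm{Pz-tp}^2<0 .
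\]

If $s\in(0,1)$, then Lemma~\ref{lem:G} and $L(D)=\Delta$ provide $y\in D$ with $G'(Lz/s)(Ly-Lz/s)<0$. The point $sy$ lies in $C$. The direction $h:=sy-z$ satisfies $\tau(h)=0$ and $Ph=sp-Pz$. In particular, $(p,h)=0$, so that $(Pz-tp,h)=(Pz-sp,h)$. We obtain
\[
f_t'(z)h=-\norm{Pz-sp}^2+\omega(s)\,G'(Lz/s)(Ly-Lz/s)<0 .
\]
In both cases, $z$ is not stationary.
\end{proof}

On the cone \eqref{eq:cone}, this conclusion is stronger than the one in \cite{Wachsmuth}, where the perturbed problems still have stationary points with $u=0$. On the other hand, our objective is not quadratic. We do not know whether quadratic objectives can remove all local minimizers on every cone without compact sections. They do suffice to remove global minimizers.

\begin{proposition}
A closed convex cone $C$ has compact sections at $0$ if and only if $Q+x^*$ attains its minimum on $C$ for every $x^*\in X^*$ and every quadratic form $Q$ with $Q\ge\beta\norm\cdot^2$ on $C$ for some $\beta>0$.
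\end{proposition}

\begin{proof}
Minimizing sequences of $Q+x^*$ are bounded, so Lemma~\ref{lem:lsc} gives the ``only if'' part.

For the converse, we use Simons' inequality \cite{Simons}. It states that if $(\varphi_k)$ is a uniformly bounded sequence of real functions on a set $K$, and every countable convex combination of the $\varphi_k$ attains its supremum on $K$, then
\begin{equation}\label{eq:simons}
\inf_{\varphi\in\conv\{\varphi_k\}}\ \sup_K\varphi\ \le\ \sup_K\ \limsup_{k\to\infty}\varphi_k .
\end{equation}
Suppose that all the minima are attained but $C$ does not have compact sections at $0$. With the notation of the previous proof, put
\[
\varphi_k(h):=\sum_{j\ge k}(Lh,b_j)^2-\frac{2\norm L^2}{\alpha^2}\norm{P(h-x)}^2,
\qquad K:=\{h\in C:\varphi_1(h)\ge0\}.
\]
Let $\varphi$ be a countable convex combination of the $\varphi_k$. By \eqref{eq:P}, the quadratic part of $-\varphi$ is at least $\norm L^2\norm\cdot^2$ on $C$. Hence $K$ is bounded, the $\varphi_k$ are uniformly bounded on $K$, and $\varphi$ has a maximizer on $C$. This maximizer lies in $K$, since $\varphi(x)=0$ and $\varphi\le\varphi_1$. Thus \eqref{eq:simons} applies. Its right-hand side is at most $0$. But $x+e_n\in K$ and $\varphi_k(x+e_n)=25$ for $n\ge2k$, so its left-hand side is at least $25$. This is a contradiction.
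\end{proof}

\section{Pointwise bounds}

We apply Theorem~\ref{thm:main} to sets of the form
\begin{equation}\label{eq:box}
C=\{u\in X: u_a\le u\le u_b\text{ a.e.}\},
\end{equation}
where $X$ is a function space and $u_a,u_b$ are measurable with values in $[-\infty,\infty]$. We begin with Lebesgue spaces.

\begin{proposition}\label{prop:L2}
Let $X=L^2(\mu)$ for a $\sigma$-finite measure $\mu$. The set \eqref{eq:box} has compact sections at $\bar x\in C$ if and only if $\mu$ is purely atomic on
\[
\mathcal A:=\{\bar x=u_a<u_b\}\cup\{u_a<u_b=\bar x\}.
\]
Thus, it always has compact sections in $\ell^2$. For the Lebesgue measure, it has compact sections at $\bar x$ if and only if $\mathcal A$ is a null set.
\end{proposition}

\begin{proof}
The cone $T$ consists of all $h\in X$ with $h\ge0$ a.e.\ on $\{\bar x=u_a\}$ and $h\le0$ a.e.\ on $\{\bar x=u_b\}$.

Let $\mu$ be purely atomic on $\mathcal A$, and suppose that \eqref{eq:fail} holds. Weak convergence gives $e_n\to0$ a.e.\ on $\mathcal A$. Further, $e_n=0$ on $\{u_a=u_b\}$, and both $0$ and $e_n+x-\bar x$ belong to $T$. Projecting pointwise and using dominated convergence, we find
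\[
\alpha\norm{e_n}\le\dist(e_n,T)\le\bigl\lVert 1_{\mathcal A}\min\{\abs{e_n},\abs{x-\bar x}\}\bigr\rVert\to0,
\]
a contradiction.

Otherwise, up to a change of sign, there are $\varepsilon>0$ and an atomless set $B$ with $0<\mu(B)<\infty$ on which $\bar x=u_a\le u_b-2\varepsilon$. Let $(r_n)$ be a Rademacher sequence on $B$, extended by zero, and let $E$ be its closed span. Every $e\in E$ is symmetrically distributed on $B$. Hence $\norm{h-e}\ge\norm{\min\{e,0\}}=\norm e/\sqrt2$ for all $h\in T$. So $E$ is separated from $T$, and \eqref{eq:fail} holds with $x=\bar x+\varepsilon1_B$ and $e_n=\varepsilon r_n$.
\end{proof}

Now let $\Omega\subset\R^d$ be any open set and let $0<s\le1$. Put $Du:=\abs{\nabla u}$ if $s=1$, and
\[
(Du)(\xi):=\Bigl(\int_\Omega\frac{\abs{u(\xi)-u(\xi')}^2}{\abs{\xi-\xi'}^{d+2s}}\dd\xi'\Bigr)^{1/2}
\qquad\text{if }s<1 .
\]
For measurable $B\subset\Omega$, we define a seminorm by $\norm u_B^2:=\int_Bu^2+(Du)^2\dd\xi$. Let $X$ be $H^s(\Omega)$ with the norm $\norm\cdot=\norm\cdot_\Omega$, or the closure $H_0^s(\Omega)$ of $C_c^\infty(\Omega)$ in this space.

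\begin{theorem}\label{thm:sobolev}
For $X=H^s(\Omega)$ or $X=H^s_0(\Omega)$ with $0<s\le1$, the set \eqref{eq:box} has compact sections at each of its points. Consequently, the conclusions of Proposition~\ref{prop:exist} and Corollary~\ref{cor:sqp} hold for every $f\in C^2(X)$ which satisfies the SSC.
\end{theorem}

This is not a consequence of the theory of Legendre forms. For example, let $\Omega$ be the unit ball in $\R^d$, $d\ge3$, let $X=H^1_0(\Omega)$, and put
\[
Q(u):=\norm u^2+M\int_\Omega\frac{u(\xi)\,u(-\xi)}{\abs\xi^2}\dd\xi,\qquad M>0 .
\]
This form is continuous by Hardy's inequality, and it satisfies the SSC at $\bar x=0$ on $\{u\ge0\}$. Fix an odd function $\varphi\in C_c^\infty(\Omega)\setminus\{0\}$. Then $u_n=n^{(d-2)/2}\varphi(n\,\cdot)\weakly0$, but $\lim Q(u_n)<0$ if $M$ is large. So $Q$ is not weakly lower semicontinuous on $X$.

For the proof, we recall some standard facts. The space $X$ is a lattice, the lattice operations are continuous, and $\norm{\,\abs u\,}\le\norm u$. By the local Rellich theorem, every weakly null sequence has a subsequence which tends to zero a.e. Conversely, a bounded sequence which tends to zero a.e.\ is weakly null. For $u,z\in X$ with $z\ge0$, put
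\[
S(u,z):=\max\{u-z,0\}+\min\{u+z,0\}\in X .
\]
Then $u-S(u,z)$ is the truncation of $u$ to $[-z,z]$, and
\begin{equation}\label{eq:shrink}
\norm{S(u,z)}\le\sqrt2\,\bigl(\norm u_B+\norm z_B\bigr),\qquad B:=\{\abs u>z\}.
\end{equation}
Indeed, $S=S(u,z)$ satisfies $\abs S\le\abs u$ and $DS\le Du+Dz$, and it vanishes outside $B$. For $s=1$, its gradient vanishes a.e.\ outside $B$ as well. For $s<1$, pairs of points outside $B$ do not contribute to the double integral, so $\norm S^2\le2\norm S_B^2$.

The key point is that, up to a small error, many members of a dominated weakly null sequence can be added without losing the domination.

\begin{lemma}\label{lem:sum}
Let $w,v_n\in X$ satisfy $\abs{v_n}\le w$ and $v_n\weakly0$. For every $k\ge2$, there are $n_1<\dots<n_k$ and $u\in X$ with
\[
\abs u\le2w,\qquad\Bigl\lVert u-\sum_{i=1}^kv_{n_i}\Bigr\rVert\le1 .
\]
\end{lemma}

\begin{proof}
We may assume $v_n\to0$ a.e. Then also $\abs{v_n}\weakly0$. Put $\varepsilon=1/(6k^2)$ and $F_n=\{\abs{v_n}>w/k\}$. Note that $F_n\subset\{w>0\}$ and $1_{F_n}\to0$ a.e. We fix a free ultrafilter $\mathcal U$ on $\N$ and define
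\[
\nu(B):=\lim_{m\to\mathcal U}\norm{v_m}_B^2
\]
for measurable $B\subset\Omega$. This set function is nonnegative, finite and finitely additive, and it vanishes on null sets.

\emph{Step 1.} We claim that for all but finitely many $n$, there is $\tilde v_n\in X$ with
\begin{equation}\label{eq:modify}
\abs{\tilde v_n}\le\abs{v_n},\qquad\norm{\tilde v_n-v_n}\le\varepsilon,\qquad\nu(A_n)<\varepsilon^2,
\quad\text{where }A_n:=\{\abs{\tilde v_n}>w/k\}.
\end{equation}
It suffices to find one such $n$ in any given infinite set $I\subset\N$. By Mazur's lemma, there are finite convex combinations $u_j=\sum_{n\in I}\lambda_{jn}\abs{v_n}$ with $\norm{u_j}\le4^{-j}$. Then $z:=\sum_{j\ge1}2^ju_j$ belongs to $X$, and $0\le u_j\le2^{-j}z$. The sets $Z_N:=\{z\le Nw\}$ increase with $N$. Since $\nu$ is finite, we can fix $N$ with
\[
\nu(Z_{N'}\setminus Z_N)<\varepsilon^2/2\qquad\forall N'\ge N .
\]
On $\{w>0\}$, we have $\sum_n\lambda_{jn}1_{F_n}\le ku_j/w$. Hence $\sum_n\lambda_{jn}1_{F_n\cap Z_N}\le2^{-j}kN$ a.e.\ in $\Omega$. The left-hand side is a simple function, so finite additivity yields
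\[
\sum_{n\in I}\lambda_{jn}\,\nu(F_n\cap Z_N)\le2^{-j}kN\nu(\Omega).
\]
Taking $j$ large, we find $n\in I$ with $\nu(F_n\cap Z_N)<\varepsilon^2/2$. For this $n$, put $\tilde v_n:=S(v_n,z/N')$. By continuity of the lattice operations, $\norm{\tilde v_n-v_n}\le\varepsilon$ for some $N'\ge N$. On $A_n$, we have $z/N'<\abs{v_n}\le w$. Thus $A_n\subset F_n\cap Z_{N'}$, and
\[
\nu(A_n)\le\nu(F_n\cap Z_N)+\nu(Z_{N'}\setminus Z_N)<\varepsilon^2 .
\]

\emph{Step 2.} We only use indices for which \eqref{eq:modify} holds. Since $A_n\subset F_n$, dominated convergence gives $\norm v_{A_n}\to0$ for every fixed $v\in X$. On the other hand, for fixed $n$, the set $\{m:\norm{v_m}_{A_n}<\varepsilon\}$ belongs to $\mathcal U$. Finite intersections of such sets are infinite. We can therefore choose $n_1<\dots<n_k$ inductively with
\[
\norm w_{A_{n_i}}\le\varepsilon\quad\forall i,
\qquad
\norm{v_{n_j}}_{A_{n_i}}\le\varepsilon\quad\forall i\ne j .
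\]
Put $V:=\sum_i\tilde v_{n_i}$ and $B:=\{\abs V>2w\}$. At a point which lies in at most one of the sets $A_{n_i}$, we have $\abs V\le w+(k-1)w/k\le2w$. Consequently, $B\subset\bigcup_{i\ne j}A_{n_i}$ for every $j$. This gives $\norm{\tilde v_{n_j}}_B\le\varepsilon+(k-1)\varepsilon$ and $\norm w_B\le k\varepsilon$. The function $u:=V-S(V,2w)$ satisfies $\abs u\le2w$, and \eqref{eq:shrink} yields
\[
\Bigl\lVert u-\sum_{i=1}^kv_{n_i}\Bigr\rVert\le k\varepsilon+\sqrt2\,(k^2+2k)\varepsilon\le6k^2\varepsilon=1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
After a translation, $\bar x=0$. Then $C$ contains every function in $X$ which lies pointwise a.e.\ between $0$ and some element of $C$.

Suppose that \eqref{eq:fail} holds. Passing to a subsequence, we have $e_n\to0$ a.e. By Lemma~\ref{lem:select}, we may also assume that every sum of $k$ distinct members of the sequence has norm at least $c\sqrt k$, with $c>0$ independent of $k$. We split
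\[
e_n=h_n+v_n,\qquad h_n:=S(e_n,\abs x).
\]
The function $h_n$ lies between $0$ and $x+e_n$, so $h_n\in C$. The sequence $(v_n)$ is bounded by \eqref{eq:shrink}, and $\abs{v_n}\le\min\{\abs x,\abs{e_n}\}$. Hence $v_n\weakly0$.

For $k\ge2$, take $n_1,\dots,n_k$ and $u$ from Lemma~\ref{lem:sum} with $w=\abs x$. Since $\abs u\le2\abs x$, the function $(2x+u)/4$ lies between $0$ and $x$ and thus belongs to $C$. As $T$ is a convex cone containing $C$, we get
\[
h:=2x+u+\sum_{i=1}^kh_{n_i}\in T,\qquad e:=\sum_{i=1}^ke_{n_i}\in E .
\]
Now \eqref{eq:angle} gives
\[
\alpha c\sqrt k\le\alpha\norm e\le\norm{h-e}\le2\norm x+1,
\]
which is false for large $k$.
\end{proof}

Altogether, the SSC yields perturbed solutions for all objectives precisely when the feasible set has compact sections. Under pointwise bounds, a counterexample exists in $L^2(\Omega)$ whenever $\mathcal A$ has positive measure, and none exists in $\ell^2$ or in $H^s(\Omega)$, $0<s\le1$.

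\end{document}
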